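# The Cost of Untwisting Intertwiners between Induced Representations

Claude

*Autonomous unpublished manuscript*

### with a Sharp Bound for Regular Sections on the Sphere

## Abstract

Cohen, Geiger and Weiler describe the linear layers of a steerable CNN on a homogeneous space $G/H$ as *twisted* cross-correlations, and observe that the twist vanishes for semidirect products. We study the cost of removing it on other spaces. For one-dimensional field types, we approximate a layer in Hilbert–Schmidt norm by a sum of $N$ untwisted scalar correlations. Each has its own section and its own pointwise input and output factors, of modulus at most one. The cost is $NW$, where $W$ is the total squared norm of the filters relative to that of the original kernel.

On the sphere, we show that every square-integrable kernel of radius $r$ acting on fields of spin $m\ge1$ can be approximated to any accuracy at cost $O(\sqrt{1+mr^3})$. For kernels of constant modulus on a cap, this order is optimal among sections that satisfy a uniform piecewise smoothness condition. Isotropic filters require a cost of order at least $mr^2$ for these kernels.

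For the same kernels and arbitrary measurable sections, we prove the weaker lower bound $m^{1/4-o(1)}$ at fixed radius. We also prove a polynomial lower bound for kernels of modulus one whenever $G$ is a compact connected simple Lie group with no proper closed subgroup transitive on $G/H$.

## 1 Introduction

A convolution layer applies one filter at every position. Steerable G-CNNs extend this construction to fields on a homogeneous space $X=G/H$. Building on the scalar theory of Kondor and Trivedi [2018], Cohen, Geiger and Weiler [2018, 2019] write an equivariant integral operator between such fields as

$$
[\overleftarrow\kappa\star f](x)=\int_X\overleftarrow\kappa(s(x)^{-1}y)\,\rho_1\big(\mathrm h(y,s(x)^{-1})\big)\,f(y)\,dy. \tag{1}
$$

Here $s:X\to G$ is a section, $\mathrm h(y,g)=s(gy)^{-1}gs(y)$, and the representation $\rho_1$ of $H$ is the input field type. The factor $\rho_1(\mathrm h)$ is called the *twist*. For a semidirect product a suitable section makes it trivial, and the layer becomes an ordinary correlation. We ask how far this simplification extends to other spaces, such as the sphere.

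A familiar way to avoid the twist is to embed the fibre in a representation of $G$, as one does when storing a tangent vector by its three Cartesian components. A field of spin $m$ then becomes $2m+1$ scalar fields. We show that about $\sqrt m$ scalar correlations suffice at any fixed accuracy. We also show that this number cannot be reduced if the sections are regular and the filter norms are controlled.

Untwisted correlations with directional filters appear as the "standard correlation" of Wiaux et al. [2006]. Kostelec et al. [2000] reduce harmonic transforms of tensor fields to scalar transforms. McEwen [2026] expresses the spin phase through the twist, and proves that between fields of fixed spins a directional kernel is incompatible with equivariance. For normal subgroups of finite index, Diaconis et al. [2014] study how often a section can avoid the corresponding "carry". We know of no earlier lower bound for approximation by sums of untwisted correlations.

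### 1.1 Outline and Summary of Results

Section 2 fixes notation and defines *regular* sections, which include the usual Euler angle section. Section 3 defines the cost $NW$ and reduces lower bounds to estimates for matrix coefficients.

Section 4 contains the main result, a construction on the sphere (Theorem 4.2) and a matching lower bound for regular sections (Theorem 4.4). Section 5 treats measurable sections, on the sphere (Theorem 5.1) and for compact simple groups without proper closed transitive subgroups (Theorem 5.2).

For input spin $m\geq1$, a kernel of constant modulus on a cap of radius $r$, and relative error $0<\varepsilon\le1/2$, the results are as follows.

| Filters | Sections | Least cost, up to constants |
|---|---|---|
| isotropic | any | at least $mr^2$ |
| any | regular | exactly $\sqrt{1+mr^3}$ |
| any | measurable | between $r^2m^{1/4-o(1)}$ and $\sqrt{1+mr^3}$ |

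Section 6 gives examples. In particular, one untwisted correlation is asymptotically exact when $r\ll m^{-1/3}$, although the holonomy inside the filter is already large when $r\gg m^{-1/2}$.

## 2 Mathematical Background

### 2.1 Fields and intertwiners

Let $G$ be a compact Lie group, $H$ a closed subgroup, and $X=G/H$. Invariant measures have total mass one, and inner products are linear in the first argument. A *section* is a Borel map $s:X\to G$ with $s(x)H=x$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\rho_1,\rho_2$ be unitary characters of $H$. The induced representation $\pi_i$ acts by left translation on the space of Mackey functions

$$
\mathcal I^i=\{f\in L^2(G)\mid f(gh)=\rho_i(h)^{-1}f(g)\text{ for }h\in H\}.
$$

A *kernel* is a nonzero $\kappa\in L^2(G)$ with $\kappa(h_2gh_1)=\rho_2(h_2)\kappa(g)\rho_1(h_1)$. It defines the intertwiner

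$$
[\Phi_\kappa f](g)=\int_G\kappa(g^{-1}g')f(g')\,dg',
$$

which becomes (1) when fields are evaluated along a section.

We measure layers in the Hilbert–Schmidt norm. This is the $L^2(G\times G)$ norm of the two-argument kernel, or equivalently the root mean square response to white noise. Thus $\|\Phi_\kappa\|=\|\kappa\|_2$.

Let $d(\rho_1)$ be the least dimension of an irreducible representation of $G$ whose restriction to $H$ contains $\rho_1$. By Frobenius reciprocity, every irreducible constituent of $\pi_1$ has at least this dimension.

### 2.2 The sphere

Take $G=\mathrm{SO}(3)$, $H=\mathrm{SO}(2)$ and $o=e_3$. Write $R(v)$ for the rotation about $v\in\mathbb R^3$ through the angle $|v|$, and put $Z(\gamma)=R(\gamma e_3)$ and $Y(\beta)=R(\beta e_2)$. Let $B_r$ be the cap of radius $r\in(0,\pi]$ about $o$.

The input has spin $m$ if $\rho_1(Z(\gamma))=e^{im\gamma}$. We assume $m\ge1$, since negative spins follow by complex conjugation. Then $d(\rho_1)=2m+1$. The output spin $m'$ is arbitrary.

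The modulus $|\kappa(g)|$ depends only on $\operatorname{dist}(go,o)$. We say that $\kappa$ has *radius* $r$ if it vanishes unless $go\in B_r$. It is *flat* if, in addition, it has modulus one there. An example is

$$
\kappa(Z(\alpha)Y(\beta)Z(\gamma))=e^{im'\alpha}\,1_{\beta\le r}\,e^{im\gamma}.
$$

For $m'=m$, this layer integrates a field over a cap after parallel transport to its centre. A flat kernel has $cr^2\le\|\kappa\|_2^2\le Cr^2$.

### 2.3 Regular sections

The sphere has no continuous section, so a useful regularity condition must allow cuts and poles. Identify the double cover of $\mathrm{SO}(3)$ with the unit quaternions $S^3\subset\mathbb R^4$.

A *$K$-patch of size $r$* is a $C^3$ map $\Gamma:[-2r,2r]^2\to S^3$ whose derivatives of orders one to three are bounded by $K$, and which satisfies

$$
|\Gamma(p)-\Gamma(p')|\ge|p-p'|/K.
$$

Let $\mu_\Gamma$ be the image in $\mathrm{SO}(3)$ of Lebesgue measure on $[-r,r]^2$.

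A section is *$K$-regular at scale $r$* if, for every cap $B$ of radius $r$, there are such patches $\Gamma_i$ and numbers $c_i\geq0$ with

$$
s_*(dx|_B)\le\sum_i c_i\mu_{\Gamma_i},\qquad\sum_ic_i\le K. \tag{2}
$$

This holds when each cap meets a bounded number of pieces on which $s$ agrees with uniformly $C^3$ local sections. The condition is unchanged when $s$ is replaced by $x\mapsto us(u^{-1}x)$ for $u\in G$.

The Euler section $s(\alpha,\beta)=Z(\alpha)Y(\beta)$ is regular at all scales, with an absolute $K$. Indeed, a cap centred at colatitude $\beta_0$ is covered by $O(1/(\sin\beta_0+r))$ coordinate squares of side comparable to $r$. On the cap, the density of $dx$ is at most $\sin\beta_0+r$.

## 3 Untwisted Correlations

### 3.1 Definition and cost

Choose a section $s$, a filter $\psi\in L^2(X)$, and fields $a\in\mathcal I^2$, $b\in\mathcal I^1$ with $|a|,|b|\le1$. For $f\in\mathcal I^1$, the product $\bar bf$ is a scalar function on $X$. We call

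$$
\boxed{[\Psi f](g)=a(g)\int_X\psi(s(gH)^{-1}y)\,[\bar bf](y)\,dy} \tag{3}
$$

an *untwisted term*. If $a$ and $b$ equal one along $s$, this is (1) with the twist deleted. Other choices allow changes of gauge and spatial masks. The filter obeys no equivariance constraint, and $\|\Psi\|\le\|\psi\|_2$.

An *$\varepsilon$-approximation* of $\Phi_\kappa$, for $0\le\varepsilon<1$, is a list of untwisted terms with

$$
\Big\|\Phi_\kappa-\sum_{j=1}^N\Psi_j\Big\|\le\varepsilon\|\kappa\|_2.
$$

Each term has its own $s_j,a_j,b_j,\psi_j$, all of which may depend on $\kappa$. The *energy* of the approximation is

$$
W=\sum_j\|\psi_j\|_2^2\big/\|\kappa\|_2^2,
$$

and its *cost* is $NW$. The energy is the quantity that weight decay on the filters would penalize. When $W$ is bounded, a lower bound on the cost is a lower bound on the number of correlations.

### 3.2 An exact decomposition

The embedding method takes the following form. Let $\tau$ be a unitary representation of dimension $d=d(\rho_1)$, with a unit vector $v$ satisfying $\tau(h)v=\rho_1(h)v$. For an orthonormal basis $(u_i)$, the fields $b_i(g)=\langle u_i,\tau(g)v\rangle$ lie in $\mathcal I^1$ and satisfy $\sum_i|b_i|^2=1$. Expanding $b_i(s(x)k)$ in this identity gives

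$$
\kappa(k)=\sum_{i,j}\langle u_i,\tau(s(x))u_j\rangle\;\kappa(k)b_j(k)\;\overline{b_i(s(x)k)}. \tag{4}
$$

Each $\kappa b_j$ is a function on $X$. Hence, for any section, $\Phi_\kappa$ is exactly a sum of $N=d^2$ untwisted terms with $W=d$.

### 3.3 Reduction to matrix coefficients

Suppose that all terms of an $\varepsilon$-approximation satisfy $|\langle\Phi_\kappa,\Psi_j\rangle|\le D\|\psi_j\|_2$. Pairing with $\Phi_\kappa$ gives $(1-\varepsilon)\|\kappa\|_2^2\le D\sum_j\|\psi_j\|_2$. By Cauchy–Schwarz,

$$
NW\ge(1-\varepsilon)^2\|\kappa\|_2^2/D^2. \tag{5}
$$

The integrand of $\langle\Phi_\kappa,\Psi\rangle$ is right $H$-invariant in both arguments. We may therefore substitute $g=s(x)$ and $g'=s(x)k$, obtaining

$$
\boxed{\langle\Phi_\kappa,\Psi\rangle=\int_X\overline{a(s(x))}\,\langle b,\pi_1(s(x))v\rangle\,dx,\qquad v=\psi\bar\kappa\in\mathcal I^1.} \tag{6}
$$

If $|\kappa|\le1$, then $\|v\|_2\le\|\psi\|_2$. It remains to bound matrix coefficients along a section, and for this it suffices to consider irreducible representations.

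**Lemma 3.1.** *Let $\mu$ be a finite measure on $G$ and $p\in\{1,2\}$. If*

$$
\|\langle u,\tau(\cdot)v\rangle\|_{L^p(\mu)}\le D\|u\|\|v\|
$$

*holds for every irreducible constituent $\tau$ of $\pi_1$, then it holds for $\pi_1$.*

*Proof.* Decompose $\mathcal I^1$ into orthogonal irreducible subspaces, and let $u_i,v_i$ be the components of $u,v$. The triangle inequality bounds the left side by $D\sum_i\|u_i\|\|v_i\|\le D\|u\|\|v\|$. ∎

Isotropic filters can be handled at once. If $\psi$ is $H$-invariant, then (6) equals $\langle\Phi_{\bar\psi\kappa}b,a\rangle$. Every nonzero singular value of this intertwiner has multiplicity at least $d(\rho_1)$. For $|\kappa|\le1$ we can thus take $D=d(\rho_1)^{-1/2}$. For a flat kernel on the sphere, this gives

$$
NW\ge c(1-\varepsilon)^2mr^2\qquad\text{if all filters are isotropic.} \tag{7}
$$

## 4 Untwisting on the Sphere: Elementary Approach

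We first find a section and a gauge in which the twist is almost trivial along a thin sector. Rotated copies of the resulting term will then recover the whole layer. The sector filter is modelled on the Gaussian beams that saturate the restriction estimates of Burq, Gérard and Tzvetkov [2007].

### 4.1 A tilted Euler section

Put $P=e_1+e_3$ and

$$
\sigma(w,t)=R(we_2)R(tP).
$$

The derivatives of $\sigma(w,t)o$ at the origin are $e_1$ and $-e_2$. Hence $(w,t)$ are coordinates near $o$, and $\sigma$ is a local section. Over this neighbourhood define

$$
\varphi(\sigma(w,t)Z(\gamma))=2t+\gamma\pmod{2\pi}.
$$

Then $e^{-im\varphi}$ is a local field of spin $m$. Near the identity of $G$ we use the real branch of $\varphi$ that vanishes there.

**Lemma 4.1.** *For sufficiently small $w,t,w',t'$,*

$$
\boxed{\varphi(\sigma(w,t)\sigma(w',t'))=2t+2t'+\Delta,\qquad|\Delta|\le C|t|\,w'^2.} \tag{8}
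$$

*Proof.* We claim that for every $v\in\mathbb R^3$,

$$
\frac d{d\xi}\Big|_{\xi=0}\varphi(\sigma(w,t)R(\xi v))=P\cdot v. \tag{9}
$$

Both sides are linear in $v$, so we check the basis $P,\ e_3,\ R(-tP)e_2$. These vectors move the coordinates $t,\gamma,w$ respectively, and the left side equals $2,1,0$. The right side has the same values, because $R(-tP)$ fixes $P$ and $P\cdot e_2=0$.

The function $\varphi$ is invariant under left multiplication by $R(we_2)$, so $\Delta$ is a smooth function of $(t,w',t')$. It vanishes when $t=0$ and when $w'=0$. Moreover,

$$
\sigma(0,t)\sigma(w',t')=\sigma(0,t+t')\,R\big(w'R(-t'P)e_2\big).
$$

By (9), the derivative $\partial_{w'}\Delta$ at $w'=0$ equals $P\cdot R(-t'P)e_2=0$. Integrating the bounded function $\partial_t\partial_{w'}^2\Delta$ gives (8). ∎

### 4.2 A single term

Let $\kappa$ have radius $r\le r_0$, where $r_0$ is a small absolute constant. For a small absolute $c_0>0$, define

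$$
\vartheta=c_0(1+mr^3)^{-1/2},\qquad U=\{z\in B_r\mid|w(z)|\le\vartheta\operatorname{dist}(z,o)\}.
$$

Let $p(\beta)$ be the fraction of the circle of radius $\beta\in(0,r]$ about $o$ that lies in $U$. This circle meets the curve $w=0$. Since $w$ is Lipschitz, an arc of length $c\vartheta\beta$ around the intersection lies in $U$. Thus

$$
p(\beta)\ge c\vartheta. \tag{10}
$$

Abbreviate $\sigma=\sigma(w,t)$ and $\sigma'=\sigma(w',t')$. We set

$$
s(\sigma o)=\sigma,\qquad a(\sigma)=e^{-2imt},\qquad b=e^{-im\varphi},\qquad\psi(\sigma'o)=1_U(\sigma'o)\,\kappa(\sigma')e^{-2imt'}, \tag{11}
$$

with $s,a$ defined over $B_r$ and $b$ over $B_{2r}$. By (8), the two-argument kernel of this term at $(\sigma,\sigma\sigma')$ is

$$
a(\sigma)\,\psi(\sigma'o)\,\overline{b(\sigma\sigma')}=\kappa(\sigma')\,1_U(\sigma'o)\,e^{im\Delta}.
$$

On its support, $m|\Delta|\le Cmr(\vartheta r)^2\le1$ if $c_0$ is small enough.

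Now choose a maximal $5r$-separated set of points $g_io$, and copy $s,a,b$ to these points by the left translations $g_i$. The caps $g_iB_{2r}$ are disjoint. The caps $g_iB_{5r}$ cover the sphere, so $A=\bigcup_ig_iB_r$ has measure at least $c$. Extend $a,b$ by zero and $s$ by the Euler section. The resulting section is regular at scale $r$, with an absolute constant.

We have obtained one untwisted term whose two-argument kernel is $\kappa(g^{-1}g')M(go,g'o)$, where

$$
M(x,s(x)z)=1_A(x)\,1_U(z)\,e^{im\Delta(x,z)},\qquad m|\Delta|\le1. \tag{12}
$$

### 4.3 Averaging over rotations

For $u\in G$, the conjugate $\Psi^u=\pi_2(u)\Psi\pi_1(u)^{-1}$ is again an untwisted term. It has the same filter and the section $us(u^{-1}x)$. Conjugation replaces $M(x,y)$ by $M(u^{-1}x,u^{-1}y)$.

The group acts transitively on pairs of points at a given distance $\beta$. Averaging over $u$ therefore replaces $M$ by its mean $q(\beta)$ over these pairs. By (12), and because $\cos1>1/2$,

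$$
\operatorname{Re}q(\beta)\ge\tfrac12|A|\,p(\beta).
$$

We now divide $\psi(z)$ by $q(\operatorname{dist}(z,o))$. The modified term satisfies

$$
\int_G\Psi^u\,du=\Phi_\kappa,\qquad\|\psi\|_2^2=\int_{B_r}|\kappa|^2\frac p{|q|^2}\le\frac C\vartheta\|\kappa\|_2^2, \tag{13}
$$

where we used (10).

To obtain a finite sum we use Maurey's sampling argument [Pisier, 1981]. Draw independent uniform rotations $u_1,\dots,u_N$, and put $\Psi_j=\Psi^{u_j}/N$. Then

$$
\mathbb E\Big\|\Phi_\kappa-\sum_j\Psi_j\Big\|^2\le\frac{\|\psi\|_2^2}N,\qquad\sum_j\|\psi_j\|_2^2=\frac{\|\psi\|_2^2}N.
$$

For $N=\lceil C/(\varepsilon^2\vartheta)\rceil$, some choice of rotations gives an $\varepsilon$-approximation with $W\le\varepsilon^2$.

### 4.4 Large radii

For $r>r_0$ we treat a small range of distances at a time. Fix $\beta_0\in[0,\pi]$. Choose $z_0\notin\operatorname{span}(e_2,P)$ at distance $\beta_0$ from $o$, with $z_0\cdot e_2\ne0$ unless $z_0=\pm o$. Choose $k\in G$ with $kz_0=o$, and a small $\eta>0$ depending only on $z_0$.

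The first condition on $z_0$ makes $(w,t)\mapsto\sigma(w,t)z_0$ a local diffeomorphism. Hence

$$
A=\{\sigma(w,t)z_0\mid|w|,|t|\le\eta\}
$$

has positive measure. By the second condition, the distances from $z_0$ to $R(tP)o$, for $|t|\le\eta$, cover a neighbourhood $I$ of $\beta_0$ in $[0,\pi]$. This is also true when $z_0=\pm o$.

Put $\vartheta=c_0m^{-1/2}$ with $c_0\le\eta$ small, and let

$$
U=\{\sigma(w',t')o\mid|w'|\le\vartheta,\ |t'|\le2\eta\}.
$$

Every circle about $z_0$ with radius in $I$ has a fraction at least $c\vartheta$ in $U$. For a kernel supported at distances in $I$, keep $b=e^{-im\varphi}$ over a fixed neighbourhood of $o$ and replace (11) by

$$
s(\sigma z_0)=\sigma k^{-1},\qquad a(\sigma k^{-1})=e^{-2imt},\qquad\psi(k\sigma'o)=1_U(\sigma'o)\,\kappa(k\sigma')e^{-2imt'}.
$$

Extend these data as before. Evaluating the term at $(\sigma k^{-1},\sigma\sigma')$ gives (12), with $kU$ in place of $U$, so Section 4.3 applies.

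A fixed finite collection of the neighbourhoods $I$ covers $[0,\pi]$. Split $\kappa$ into pieces supported on disjoint sets of distances, each contained in one $I$, and approximate them separately. The energies add, and so do the squared errors, because their supports are disjoint. Since $m\le Cmr^3$ for $r>r_0$, we have proved the following.

**Theorem 4.2 (Construction).** *There are absolute constants $C,K_0$ with the following property. For every $m\ge1$, every kernel $\kappa$ of input spin $m$ and radius $r$, and every $0<\varepsilon<1$, the layer $\Phi_\kappa$ has an $\varepsilon$-approximation with*

$$
N\le C\varepsilon^{-2}\sqrt{1+mr^3},\qquad W\le\varepsilon^2.
$$

*All its sections are $K_0$-regular at scale $r$.*

### 4.5 The matching lower bound

A matrix coefficient of $\mathrm{SO}(3)$ lifts to a spherical harmonic on $S^3$, so (6) leads to a restriction problem for eigenfunctions. The next lemma is a localized form of the hypersurface estimate of Burq, Gérard and Tzvetkov [2007]. We follow their method, keeping track of the size of the patch.

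**Lemma 4.3.** *Let $\tau$ be an irreducible representation of $\mathrm{SO}(3)$ of dimension $n$, let $u,v$ be unit vectors, and let $\Gamma$ be a $K$-patch of size $r$. Then*

$$
\int|\langle u,\tau(g)v\rangle|^2\,d\mu_\Gamma(g)\le C_K\sqrt{r/n}.
$$

*Proof.* Constants in this proof may depend on $K$. By subdividing the square, we may assume that $r$ is small in terms of $K$. If $r\le1/n$, the trivial bound $4r^2$ suffices, so let $r>1/n$.

Consider the map $T$ from matrices, with the Hilbert–Schmidt norm, to $L^2([-r,r]^2)$, given by $[TE](p)=\operatorname{tr}(\tau(\Gamma(p))E)$. We must show $\|TT^*\|_{\rm op}\le C\sqrt{r/n}$. By the character formula, $TT^*$ has the kernel

$$
\chi(p,p')=\frac{\sin n\delta}{\sin\delta},\qquad\cos\delta=\Gamma(p)\cdot\Gamma(p').
$$

Fix a small $\eta=\eta(K)$. A Whitney decomposition partitions the pairs $p\ne p'$ into products $Q\times Q'$ of dyadic squares, of equal side $\lambda$ and at distance comparable to $\lambda/\eta$. Each square has a bounded number of partners. The blocks with $\lambda\le1/n$ lie in $\{|p-p'|\le C/n\}$. As $|\chi|\le n$, Schur's test bounds their total contribution by $C/n\le C\sqrt{r/n}$.

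Take a block with $\lambda>1/n$. Rotate the coordinates so that the second axis joins the two centres. Enlarge both squares to concentric, axis-parallel squares of side $3\lambda$. On their product $\delta$ is comparable to $\lambda$. Differentiating $\cos\delta$ twice gives

$$
\partial_{p_1}\partial_{p_1'}\delta=-\frac{\Pi\,\partial_1\Gamma(p)\cdot\Pi\,\partial_1\Gamma(p')}{\sin\delta},
$$

where $\Pi$ projects onto the orthogonal complement of $\operatorname{span}(\Gamma(p),\Gamma(p'))$.

This span is within $O_K(\eta+r)$ of $\operatorname{span}(\Gamma(p),\partial_2\Gamma(p))$. By the definition of a patch, $\partial_1\Gamma(p)$ has distance at least $1/K$ from the latter plane. Also $\partial_1\Gamma(p')=\partial_1\Gamma(p)+O_K(r)$. For small $\eta$ and $r$, we conclude that

$$
|\partial_{p_1}\partial_{p_1'}\delta|\ge c/\lambda.
$$

Write $\sin n\delta$ as a combination of $e^{\pm in\delta}$. Freeze $p_2,p_2'$ and substitute $p_1=\lambda\xi$, $p_1'=\lambda\xi'$. We obtain operators on a bounded interval with kernels

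$$
e^{\pm in\lambda\,\theta(\xi,\xi')}\,\frac\lambda{\sin\delta},\qquad\theta=\delta/\lambda.
$$

Here $|\partial_\xi\partial_{\xi'}\theta|\ge c$, the derivatives $\partial_\xi^j\partial_{\xi'}\theta$ are bounded for $j\le3$, and the amplitude is bounded in $C^2$.

We apply the argument of Hörmander [1973]. Insert a smooth cutoff in $\xi$ that equals one over the original square, and compose the operator with its adjoint. Two integrations by parts in $\xi$ bound the resulting kernel by $C(1+n\lambda|\xi'-\xi''|)^{-2}$. By Schur's test, the frozen operator has norm at most $C(n\lambda)^{-1/2}$.

Integrating over $p_2,p_2'$ costs a factor $3\lambda$. Each block therefore has norm at most $C\sqrt{\lambda/n}$, and so does the sum of all blocks of side $\lambda$. Summing over dyadic $\lambda\le r$ proves the lemma. ∎

**Theorem 4.4 (Lower bound for regular sections).** *Let $\kappa$ be a flat kernel of input spin $m\ge1$ and radius $r$. Every $\varepsilon$-approximation of $\Phi_\kappa$ whose sections are $K$-regular at scale $r$ satisfies*

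$$
NW\ge c_K(1-\varepsilon)^2\sqrt{1+mr^3}.
$$

*Proof.* Cover the sphere by caps $B^i$ of radius $r$ whose doubles have bounded overlap. For a given term, let $b_i$ be the restriction of $b$ to the double of $B^i$.

The field $v=\psi\bar\kappa$ is supported over $B_r$. For $x\in B^i$, we can therefore replace $b$ by $b_i$ in (6). By (2) and Lemmas 3.1 and 4.3,

$$
\int_{B^i}|\langle b_i,\pi_1(s(x))v\rangle|^2dx\le C_K\sqrt{r/m}\,\|b_i\|_2^2\,\|\psi\|_2^2.
$$

Applying Cauchy–Schwarz on each cap and then over $i$, we find

$$
|\langle\Phi_\kappa,\Psi\rangle|\le C_K(r/m)^{1/4}\|\psi\|_2\sum_i|B^i|^{1/2}\|b_i\|_2\le C_K(r/m)^{1/4}\|\psi\|_2.
$$

Since $\|\kappa\|_2^2\ge cr^2$, inequality (5) gives $NW\ge c_K(1-\varepsilon)^2\sqrt{mr^3}$. It also gives $NW\ge(1-\varepsilon)^2$, because we can always take $D=\|\kappa\|_2$. ∎

## 5 Measurable Sections: Abstract Approach

A section that is optimized separately at each point need not be regular. The only information we then have about $\mu=s_*(dx)$ is that it projects to the uniform measure on $X$. Combined with two results from harmonic analysis, this still gives polynomial lower bounds.

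### 5.1 The sphere

For a complex measure $\nu$ on the unit ball of $\mathbb R^4$, put $[\nu]=\sup_{y,t}|\nu|(B(y,t))/t^3$. Theorem 2.8 of Du and Zhang [2019], for three-dimensional measures in $\mathbb R^4$, states that a probability measure with $[\nu]<\infty$ satisfies

$$
\|\hat\nu(L\,\cdot)\|^2_{L^2(S^3)}\le C_{\nu,\eta}L^{-9/4+\eta}\qquad(L>1,\ \eta>0).
$$

The complex measures with $[\nu]<\infty$ form a Banach space, and each is a linear combination of at most four such probability measures. The uniform boundedness principle therefore gives

$$
\|\hat\nu(L\,\cdot)\|_{L^2(S^3)}\le C_\eta[\nu]\,L^{-9/8+\eta/2}. \tag{14}
$$

**Theorem 5.1.** *Let $\kappa$ be a flat kernel of input spin $m\ge1$ and radius $r$, and let $0<\eta<1/4$. Every $\varepsilon$-approximation of $\Phi_\kappa$, with arbitrary sections, satisfies*

$$
NW\ge c_\eta(1-\varepsilon)^2\,r^2m^{1/4-\eta}.
$$

*Proof.* Let $F(g)=\langle u,\tau(g)v\rangle$, where $\tau$ is irreducible of dimension $n$ and $u,v$ are unit vectors. By (5), (6) and Lemma 3.1, it suffices to show

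$$
\int_X|F(s(x))|\,dx\le C_\eta n^{-1/8+\eta/2}. \tag{15}
$$

We may assume that $n$ is large. On $S^3$, the function $F$ is a spherical harmonic of degree $n-1$, with $\|F\|_2=n^{-1/2}$. The Funk–Hecke formula reads

$$
\int_{S^3}e^{-iy\cdot\theta}F(\theta)\,d\theta=2(-i)^{n-1}\frac{J_n(|y|)}{|y|}F(y/|y|).
$$

Lift $s$ measurably to $\tilde s:X\to S^3$, and choose $\zeta(x)$ of modulus one with $\zeta(x)F(s(x))=|F(s(x))|$. Put $L=4n$. Let $\nu$ be the image of

$$
\zeta(x)\operatorname{sign}J_n(Lt)\,dx\,dt\quad\text{on }X\times[\tfrac12,1]
$$

under $(x,t)\mapsto t\tilde s(x)$. Both $x$ and $t$ are Lipschitz functions of the image point, with constants independent of $s$. Hence $[\nu]\le C$. Furthermore,

$$
\Big|\int_{S^3}\hat\nu(L\theta)F(\theta)\,d\theta\Big|=2\int_{1/2}^1\frac{|J_n(Lt)|}{Lt}\,dt\;\int_X|F(s(x))|\,dx. \tag{16}
$$

Uniformly for $2n\le y\le4n$, Debye's expansion [Watson, 1944, §8.4] gives

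$$
J_n(y)=\sqrt{2/\pi}\,(y^2-n^2)^{-1/4}\big(\cos\Theta(y)+O(1/n)\big),\qquad\Theta'(y)=\sqrt{1-n^2/y^2}.
$$

The integral over $t$ in (16) is therefore at least $cn^{-3/2}$. By (14), the left side of (16) is at most $C_\eta n^{-9/8+\eta/2}n^{-1/2}$. This proves (15). ∎

### 5.2 Compact simple groups

In a semidirect product, the twist is removed by taking the section inside a transitive subgroup. We now consider simple groups for which no proper closed subgroup is transitive.

Let $G$ be a compact connected Lie group with simple Lie algebra and a bi-invariant metric. Write $L^{(t)}$ for the $t$-neighbourhood of a subgroup $L$. Let $P_\delta$ be the uniform probability density on the $\delta$-ball about the identity, and put $\nu_\delta=\nu*P_\delta$. We use the following result.

**Flattening lemma** [Benoist and de Saxcé, 2016, Lemma 2.5]. *Given $\theta>0$, there is $\eta>0$ such that the following holds for all small $\delta$. Let $\nu$ be a symmetric probability measure with $\|\nu_\delta\|_2\ge\delta^{-1/4}$. Suppose that $\nu*\nu(L^{(t)})\le\delta^{-\eta}t^\theta$ for all $t\ge\delta$ and all proper closed connected subgroups $L$. Then $\|\nu_\delta*\nu_\delta\|_2\le\delta^\eta\|\nu_\delta\|_2$.*

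**Theorem 5.2.** *Suppose that no proper closed subgroup of $G$ is transitive on $G/H$. There is $c=c(G,H)>0$ with the following property. For all characters $\rho_1,\rho_2$ and every kernel with $|\kappa|=1$ almost everywhere, every $\varepsilon$-approximation of $\Phi_\kappa$ satisfies*

$$
NW\ge c(1-\varepsilon)^2\,d(\rho_1)^c.
$$

*Proof.* Fix a section and put $\mu=s_*(dx)$. We first show that

$$
\mu(gL^{(t)})\le Ct^\theta \tag{17}
$$

for all $g\in G$, all $t>0$ and all proper closed connected subgroups $L$. The constants $C,\theta>0$ depend only on $G$ and $H$.

Up to conjugacy, $G$ has finitely many maximal proper closed connected subgroups $L_i$. If $s(x)\in gL^{(t)}$, then $x$ lies within $Ct$ of a translate of an orbit of some $L_i$.

The $G$-finite functions are real analytic and dense in $C(X)$. Since $L_i$ is compact and not transitive, averaging a suitable one over $L_i$ gives a nonconstant, real-valued, analytic, $L_i$-invariant function $f_i$. The $Ct$-neighbourhood of an orbit lies in a set $\{|f_i-y|\le C't\}$. At every point of the compact connected manifold $X$, some derivative of $f_i$ of positive order is nonzero. Van der Corput's sublevel set estimate, applied in finitely many charts, bounds the measure of this set by $Ct^\theta$, uniformly in $y$. This proves (17).

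We now follow the flattening and multiplicity argument of Bourgain and Gamburd [2008], as used by Benoist and de Saxcé. Let $\tau$ be irreducible of large dimension $n$. Its highest weight has length at most $Cn$ by Weyl's dimension formula. For $\delta=c/n$ we thus have $\|\tau(P_\delta)-I\|_{\rm op}\le1/2$.

Let $\check\mu$ be the image of $\mu$ under inversion, and put $\nu_j=(\check\mu*\mu)^{*2^j}$. Each $\nu_j$ is symmetric and is an average of left translates of $\mu$, so it satisfies (17). The density $P_\delta$ is central, and $P_\delta\le CP_\delta*P_\delta$. As long as $\|(\nu_j)_\delta\|_2\ge\delta^{-1/4}$, the flattening lemma therefore gives

$$
\|(\nu_{j+1})_\delta\|_2\le C\delta^\eta\|(\nu_j)_\delta\|_2.
$$

The initial norm is at most $C\delta^{-\dim G/2}$. Hence $\|(\nu_j)_\delta\|_2\le\delta^{-1/4}$ for some $j\le j_0(G,H)$.

For any measurable $\zeta$ with $|\zeta|\le1$, let $E=\int_X\zeta(x)\tau(s(x))\,dx$. Then $(E^*E)^{2^j}=\tau(\omega)$ for a complex measure $\omega$ with $|\omega|\le\nu_j$. By Schur orthogonality,

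$$
\|E\|_{\rm op}^{2^{j+1}}\le2\|\tau(\omega_\delta)\|_{\rm op}\le2n^{-1/2}\|\omega_\delta\|_2\le Cn^{-1/4}.
$$

Choosing $\zeta$ to cancel the phase, we obtain $\int_X|\langle u,\tau(s(x))v\rangle|\,dx\le Cn^{-c}$ for unit vectors $u,v$. For bounded $n$ this holds after increasing $C$. The theorem follows from (5), (6) and Lemma 3.1. ∎

## 6 Examples

### 6.1 Wide filters on the sphere

Fix a radius $r$, an accuracy $0<\varepsilon<1$, and a regularity constant $K\ge K_0$. Require that the filters have no more energy than the original kernel, so that $W\le1$. By Theorems 4.2 and 4.4, the least number of untwisted correlations needed for a flat kernel of input spin $m$ is

$$
N=\Theta(\sqrt m).
$$

By (7), isotropic filters would require $N\ge cm$. The saving therefore depends on directional filters, even though the layer being approximated is equivariant.

### 6.2 Narrow filters on the sphere

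Parallel transport around a triangle of area $S$ multiplies a field of spin $m$ by $e^{\pm imS}$. One might therefore expect the twist to matter as soon as $mr^2$ is large. In fact one untwisted term is accurate over a wider range.

**Proposition 6.1.** *Let $m\ge1$, and let $mr^3$ be smaller than a suitable absolute constant. For every kernel of input spin $m$ and radius $r$, there is an approximation with $N=W=1$ and relative error at most $C(mr^3)^{1/8}$.*

*Proof.* Put $\ell=(r/m)^{1/4}$, so that $r\le\ell\le r_0$. Radially project a square grid on a cube to obtain cells of diameter at most $\ell$, with total boundary length $O(1/\ell)$. On each cell use a rotated copy of $s,a,b$ from (11), and take $U=B_r$.

The ratio $M$ of the two kernels has modulus one. If the cap of radius $r$ about $x$ lies within one cell, Lemma 4.1 gives $|M(x,y)-1|\le Cm\ell r^2$. The remaining points $x$ have measure at most $Cr/\ell$. The squared relative error is thus at most

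$$
C(m\ell r^2)^2+Cr/\ell=C(mr^3)^{3/2}+C(mr^3)^{1/4}.\qquad∎
$$

Conversely, let $mr^3\to\infty$. For flat kernels and a fixed regularity constant, Theorem 4.4 shows that the best relative error at bounded cost tends to one.

### 6.3 Flag manifolds

Let $G=\mathrm{SU}(k)$ with $k\geq 2$, and let $H$ be its diagonal torus. A proper closed subgroup has dimension at most $(k-1)^2$, or at most $10$ when $k=4$. This is less than $\dim G/H=k^2-k$, so Theorem 5.2 applies.

For $\rho_2=\rho_1$, take $\tau$ and $v$ as in Section 3.2. The analytic function $\langle\tau(g)v,v\rangle$ is nonzero almost everywhere, and its phase is a kernel of modulus one. For $\varepsilon\le1/2$, Theorem 5.2 and (4) place the least cost of this one-channel layer between $c\,d(\rho_1)^c$ and $d(\rho_1)^3$.

## 7 Conclusion

We have measured how far the untwisted form of a steerable layer extends beyond semidirect products. For flat kernels and regular sections on the sphere, the least cost has order $\sqrt{1+mr^3}$. It stays bounded up to radius $m^{-1/3}$ and grows like $\sqrt m$ at fixed radius. Arbitrary measurable sections cannot prevent polynomial growth at fixed radius.

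We have not determined the exponent for measurable sections, which lies between $1/4$ and $1/2$. We also do not know whether the construction can be carried out with one section common to all terms, or whether fewer terms suffice when the filter energy is unrestricted.
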